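# The closure by homogenization of parabolic Dirichlet problems with time-dependent materials, and applications to optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calvo-Jurado and Casado-Díaz proved that, when the coefficients and the open sets of a parabolic Dirichlet problem vary together, the limit equation contains a new term $F(x,t)y\mu$. We determine exactly which terms occur in dimension $N\ge2$. The open sets are arbitrary but do not move in time. The coefficients are arbitrary measurable functions of $(x,t)$ with values in a compact set $K$ of symmetric positive definite matrices. Whatever the homogenized matrix is, the possible terms are those which can be written with $1\le F\le\kappa(K)$. The number $\kappa(K)$ is a quotient of two areas if $N=2$, and the supremum of a quotient of two anisotropic capacities if $N\ge3$.

For cost functionals which are continuous under homogenization, this reduces the relaxation of the joint design of material and shape to the H-closure of the coefficients. For two isotropic materials and one state equation, we obtain the relaxed problem explicitly.

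## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded open set, let $T>0$, and let $K$ be a nonempty compact set of symmetric positive definite matrices, which represent the available materials. Our purpose is to describe all the limits of the problems

$$
\begin{cases}\partial_ty_n-\operatorname{div}A_n(x,t)\nabla y_n=f&\text{in }\Omega_n\times(0,T),\\ y_n=0&\text{on }(\Omega_n\times\{0\})\cup(\partial\Omega_n\times(0,T)).\end{cases}\tag{1.1}
$$

The only assumptions are that $\Omega_n\subset\Omega$ is open and that $A_n$ is measurable with values in $K$.

Varying Dirichlet domains produce a term of order zero in the limit (see, e.g., [5–8]). For the Laplacian, every nonnegative measure which vanishes on the sets of capacity zero can appear [7]. The relaxation of shape optimization problems rests on this density theorem [2]. For (1.1), Calvo-Jurado and Casado-Díaz [3,4] showed that a subsequence converges to an equation

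$$
\partial_ty-\operatorname{div}A(x,t)\nabla y+F(x,t)\,y\,\mu=f .\tag{1.2}
$$

Here $A$ is the H-limit of $A_n$, the measure $\mu$ does not depend on time, and $F$ lies between the ellipticity constants.

They observed in [4] that relaxing a design problem requires knowing which equations (1.2) are really attained. They called this set the closure by homogenization, and they described it for coefficients independent of time. In that case $F$ can be absorbed into $\mu$. The case of time-dependent coefficients was not settled there.

In the present paper we prove that the limits of (1.1) are exactly the equations (1.2) in which $A$ is an H-limit of $K$-valued matrices, $\mu$ is arbitrary, and

$$
1\le F(x,t)\le\kappa(K).\tag{1.3}
$$

In particular, $A$ imposes no restriction on $F\mu$. To define $\kappa(K)$, associate with each $S\in K$ the ellipsoid $W_S=\{x:S^{-1}x\cdot x\le1\}$. Let $W_-$ be the intersection of these ellipsoids, and $W_+$ the convex hull of their union. Then

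$$
\kappa(K)=\frac{|W_+|}{|W_-|}\quad\text{if }N=2,\qquad\quad \kappa(K)=\sup_E\frac{\operatorname{Cap}_+(E,\mathbb R^N)}{\operatorname{Cap}_-(E,\mathbb R^N)}\quad\text{if }N\ge3.\tag{1.4}
$$

The capacities $\operatorname{Cap}_\pm$ are defined by the support functions of $W_\pm$, and $E$ runs over the compact sets of positive capacity.

This number is not determined by the ellipticity constants. For two isotropic materials $aI\le bI$ it is $b/a$. For two materials $S_1\le S_2$, in any dimension, it is the geometric mean of the two largest eigenvalues of $S_1^{-1}S_2$.

To attain (1.3) we surround the holes of Cioranescu and Murat [5] with coatings of vanishing volume which change in time. Dal Maso and Murat [8] already showed, for elliptic problems, that the coefficients near the holes can modify the limit measure without modifying the H-limit. The main work is the converse, where the holes have no structure, $\mu$ may be singular or infinite, and $A_n$ may oscillate at any scale in time. We bound $F\mu$ from below and from above by two stationary nonquadratic energies, and then we compare these energies.

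In the last section we apply the result to optimal design. For a fixed domain, we refer to [13] in the elliptic case and to [12] for the heat equation.

## 2. Notations

We set $Q_T=\Omega\times(0,T)$. The open ball of center $0$ and radius $r$ is $B_r$, and $T_\delta(s)=\max\{-\delta,\min\{s,\delta\}\}$. The letter $C$ stands for constants which may change from line to line.

Functions of $H^1_0$ are extended by zero and taken quasi-continuous, and "q.e." means outside a set of capacity zero. For $\tilde\Omega\subset\Omega$ open, we will use the standard property

$$
u\in H^1(\Omega),\quad v\in H^1_0(\tilde\Omega),\quad |u|\le|v|\ \text{ a.e.}\quad\Longrightarrow\quad u\in H^1_0(\tilde\Omega).\tag{2.5}
$$

As in [4], $\mathcal M_0^2(\Omega)$ consists of the nonnegative Borel measures, possibly infinite, which do not charge sets of capacity zero and are outer regular with respect to quasi-open sets. We write $V_\mu=H^1_0(\Omega)\cap L^2_\mu(\Omega)$.

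**Definition 2.1.** Let $0<\alpha\le\beta$. The class $M_\alpha^\beta(Q_T)$ consists of the measurable matrices with $A\xi\cdot\xi\ge\alpha|\xi|^2$ and $A^{-1}\xi\cdot\xi\ge\beta^{-1}|\xi|^2$ for all $\xi$, a.e. in $Q_T$. The class $\mathcal F_\alpha^\beta(Q_T)$ consists of the pairs $(F,\mu)$ with $\mu\in\mathcal M_0^2(\Omega)$ and $F:Q_T\to[\alpha,\beta]$ Borel.

For $f\in L^2(0,T;H^{-1}(\Omega))$, the *state* of $(A,F,\mu)$ is the unique solution of

$$
\begin{cases}y\in L^2(0,T;V_\mu)\cap C^0([0,T];L^2(\Omega)),\qquad y(\cdot,0)=0,\\[2pt] \displaystyle\frac d{dt}\int_\Omega yv\,dx+\int_\Omega A\nabla y\cdot\nabla v\,dx+\int_\Omega Fyv\,d\mu=\langle f,v\rangle\ \text{ in }\mathcal D'(0,T),\quad\forall v\in V_\mu .\end{cases}\tag{2.6}
$$

An open set $\tilde\Omega\subset\Omega$ corresponds to the measure which is $+\infty$ on the sets meeting $\Omega\setminus\tilde\Omega$ in positive capacity, and zero on the others [7]. Then (2.6) is the Dirichlet problem in $\tilde\Omega$, and we denote the triple by $(A,\tilde\Omega)$.

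We identify two triples which have the same matrix and the same state for every $f$. In particular, only the product $F\mu$ matters (see also Remark 3.8).

**Definition 2.2.** A sequence $A_n\in M_\alpha^\beta(Q_T)$ *H-converges* to $A$ if, for every $f$, the states $u_n$ of $(A_n,\Omega)$ converge weakly in $L^2(0,T;H_0^1(\Omega))$ to the state $u$ of $(A,\Omega)$, and $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2(Q_T)^N$.

A sequence $(A_n,F_n,\mu_n)$ *converges* to $(A,F,\mu)$ if $A_n$ H-converges to $A$ and, for every $f$, the corresponding states converge weakly in $L^2(0,T;H^1_0(\Omega))$. The set of limits of sequences in a set $\mathcal E$ is its *closure by homogenization* $C_H(\mathcal E)$.

The solution operators are uniformly bounded and the spaces are separable. Hence both convergences are metrizable, and diagonal arguments are allowed.

We denote by $\mathcal O$ the family of all open subsets of $\Omega$, by $\mathcal A$ the set of measurable maps $Q_T\to K$, and by $\bar{\mathcal A}$ the closure of $\mathcal A$ for H-convergence. The elements of $\bar{\mathcal A}$ need not be symmetric (see, e.g., [14]).

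**Definition 2.3.** For a norm $h$ and a compact subset $E$ of an open set $G$, we set

$$
\operatorname{Cap}_h(E,G)=\inf\Big\{\int_Gh(\nabla u)^2dx:\ u\in\mathcal D(G),\ u\ge1\text{ on }E\Big\}.
$$

We write $\operatorname{Cap}_\pm$ for the norms $h_\pm(\xi)=\max\{x\cdot\xi:x\in W_\pm\}$, and $\operatorname{Cap}_S$ for the integrand $S(x)\nabla u\cdot\nabla u$. The number $\kappa=\kappa(K)\in[1,+\infty)$ is given by (1.4).

If $G$ is bounded, the infimum is a minimum over the $u\in H_0^1(G)$ with $u\ge1$ q.e. on $E$.

**Remark 2.4.** Let $m(\xi)=\min_{S\in K}S\xi\cdot\xi$. The support function of $W_S$ is $(S\xi\cdot\xi)^{1/2}$, and so

$$
h_-(\xi)^2\le m(\xi)\le\max_{S\in K}S\xi\cdot\xi=h_+(\xi)^2.\tag{2.7}
$$

By polarity, $\{h_-\le1\}$ is the convex hull of $\{m\le1\}$. The convex envelope of $m$ is homogeneous of degree two and at most $1$ on this set. It therefore equals $h_-^2$.

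## 3. Homogenization results

In this section $[\alpha,\beta]$, with $0<\alpha<\beta$, is an interval containing $[1,\kappa]$ and the eigenvalues of all the elements of $K$. We set $D=\mathbb R^N$ and $q=2N/(N-2)$ if $N\ge3$, and $D=B_1$ and $q=4$ if $N=2$. In both cases $\|u\|_{L^q}\le C\|\nabla u\|_{L^2}$ for $u\in\mathcal D(D)$.

We first state the known results that we use. For (H1) and (H2) see [16,17], and for (H3) see [10].

**(H1)** The set $M_\alpha^\beta(Q_T)$ is compact for H-convergence. Convergence a.e. implies H-convergence.

**(H2)** Let $A_n$ H-converge to $A$, and let $\omega\times(t_1,t_2)\subset Q_T$ be an open cylinder. Assume that $u_n\rightharpoonup u$ in $L^2(t_1,t_2;H^1(\omega))$, and that $\partial_tu_n-\operatorname{div}A_n\nabla u_n$ is a fixed element of $L^2(t_1,t_2;H^{-1}(\omega))$. Then, in this cylinder, $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2$ and $A_n\nabla u_n\cdot\nabla u_n\to A\nabla u\cdot\nabla u$ in the sense of distributions.

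**(H3)** There is $p>2$ such that, for $f\in L^\infty(Q_T)$, the gradient of the state of $(A,\Omega)$ is bounded in $L^p_{\rm loc}(Q_T)^N$, uniformly for $A\in M_\alpha^\beta(Q_T)$.

By (H1) and (H2), H-convergence is local, and it implies $(A_n,\tilde\Omega)\to(A,\tilde\Omega)$ for every $\tilde\Omega\in\mathcal O$. Taking $u_n=\xi\cdot x$ shows that matrices which depend only on $t$ H-converge to their weak-$*$ limit.

For $\mu\in\mathcal M_0^2(\Omega)$, let $w=w_\mu\in V_\mu$ be the solution of

$$
\int_\Omega\nabla w\cdot\nabla v\,dx+\int_\Omega wv\,d\mu=\int_\Omega v\,dx,\qquad\forall v\in V_\mu .
$$

The following facts are proved in [6] (see also [8]). The function $w$ determines $\mu$, and $0\le w\le C(\Omega)$. The elements of $V_\mu$ vanish q.e. on $\{w=0\}$, and the functions $w\varphi$, $\varphi\in\mathcal D(\Omega)$, are dense in $V_\mu$. Finally, $\nu=1+\Delta w$ is a nonnegative Radon measure in $H^{-1}(\Omega)$, and

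$$
\nu=w\mu\quad\text{on }\{w>0\}.\tag{3.8}
$$

Applying this in a larger ball, with $\mu$ infinite outside $\Omega$, we see that $1+\Delta w\ge0$ in all of $\mathbb R^N$. Since $\int_\Omega|v|\,d\nu\le C\|v\|_{H_0^1(\Omega)}$, the product of $\nu$ by a bounded Borel function of $(x,t)$ belongs to $L^2(0,T;H^{-1}(\Omega))$.

**Theorem 3.1** ([3]; [4, Theorem 3.1 and Proposition 3.2]). *Every sequence $(A_n,F_n,\mu_n)$ in $M_\alpha^\beta(Q_T)\times\mathcal F_\alpha^\beta(Q_T)$ has a subsequence which converges to a triple $(A,F,\mu)$ of the same class, with $w_{\mu_n}\rightharpoonup w_\mu$ in $H_0^1(\Omega)$. The states also converge strongly in $L^2(Q_T)$, and strongly in $L^2(\Omega)$ at each $t\in[0,T]$.*

Our main result is the following.

**Theorem 3.2.** *Let $N\ge2$, and let $K$ be a nonempty compact set of symmetric positive definite matrices. Then*

$$
C_H(\mathcal A\times\mathcal O)=\bar{\mathcal A}\times\mathcal F_1^{\kappa}(Q_T).
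$$

*More precisely:*

(i) *Every sequence in $\mathcal A\times\mathcal O$ has a subsequence which converges to an element of $\bar{\mathcal A}\times\mathcal F_1^\kappa(Q_T)$.*

(ii) *If $A^k\in\mathcal A$ H-converges to $A$ and $(F,\mu)\in\mathcal F_1^\kappa(Q_T)$, there exist $(A_n,\Omega_n)\in\mathcal A\times\mathcal O$ converging to $(A,F,\mu)$. Moreover, $A_n$ can be taken equal to a subsequence of $A^k$ outside sets whose measure tends to zero.*

Part (i) requires three lemmas. The first one shows that, in the plane, the quotient of two anisotropic capacities of a small set is asymptotically independent of its shape. For a compact set $E\subset\mathbb R^2$ of positive capacity, let $\gamma(E)$ be the minimum of $\iint\log(1/|x-x'|)\,d\lambda(x)\,d\lambda(x')$ over the probability measures $\lambda$ on $E$.

**Lemma 3.3.** *Let $N=2$, let $W$ be the unit ball of a norm $\|\cdot\|$, and let $h$ be the support function of $W$. Then*

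$$
\gamma(E)\operatorname{Cap}_h(E,B_1)\to2|W|\quad\text{as }\ell\to0,
$$

*uniformly over the compact sets $E\subset B_\ell$ of positive capacity.*

**Proof.** Assume $\ell<1/4$. Let $\lambda$ be the minimizing measure, and write $\gamma=\gamma(E)$, so that $\gamma\ge\log(1/(2\ell))$. By Frostman's theorem [11], the logarithmic potential of $\lambda$ equals $\gamma$ q.e. on $E$. We will use

$$
x\cdot\xi\le\|x\|\,h(\xi),\qquad h(\nabla\|x\|)\le1\ \text{ a.e.},\qquad\int_{\partial B_1}\|x\|^{-2}ds=2|W| .
$$

For $x',x''\in E$ with $d=|x'-x''|>0$, we have

$$
\int_{B_1}\frac{dx}{\|x-x'\|\,\|x-x''\|}\le2|W|\log\frac1d+C .
$$

Indeed, the contribution of $\{|x-x'|<2d\}$ is bounded, by scaling. In the remaining region both Euclidean distances lie between $d$ and $2$, and we use $2rs\le r^2+s^2$ and polar coordinates. Therefore $G(x)=\int\|x-x'\|^{-1}d\lambda(x')$ satisfies

$$
\int_{B_1}G^2dx\le2|W|\gamma+C.\tag{3.9}
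$$

The function $u(x)=-\int\log\|x-x'\|\,d\lambda(x')$ satisfies $h(\nabla u)\le G$. Since $\lambda$ has no atoms, $u$ differs from the logarithmic potential by a continuous function, which is bounded independently of $E$. Thus there is $C_0$ such that $u\ge\gamma-C_0$ q.e. on $E$ and $u\le C_0$ outside $B_{1/2}$. For small $\ell$, the function $(u-C_0)^+/(\gamma-2C_0)$ is admissible, and it gives

$$
\operatorname{Cap}_h(E,B_1)\le\frac{2|W|\gamma+C}{(\gamma-2C_0)^2}.
$$

Conversely, let $v\in\mathcal D(B_1)$ with $v\ge1$ on $E$. Polar coordinates centered at $x'$ give

$$
2|W|\,v(x')=-\int\nabla v(x)\cdot\frac{x-x'}{\|x-x'\|^2}\,dx\le\int\frac{h(\nabla v(x))}{\|x-x'\|}\,dx .
$$

Integrating with respect to $\lambda$, and using the Cauchy–Schwarz inequality and (3.9), we obtain

$$
\operatorname{Cap}_h(E,B_1)\ge\frac{4|W|^2}{2|W|\gamma+C}.\qquad\square
$$

The second lemma passes from the energy $h_-^2$ to the energy $h_+^2$ in arbitrary perforated domains.

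**Lemma 3.4.** *Let $\Omega_n\in\mathcal O$, and let $z_n\in H_0^1(\Omega_n)$ converge weakly in $H_0^1(\Omega)$ to a bounded function $z\ge0$. Then there exist $\tilde z_n\in H_0^1(\Omega_n)$, converging weakly to $z$, such that*

$$
\limsup_{n\to\infty}\int_\Omega h_+(\nabla(\tilde z_n-z))^2dx\le\kappa L,\qquad\text{where}\quad L=\limsup_{n\to\infty}\int_\Omega h_-(\nabla(z_n-z))^2dx .
$$

**Proof.** *Step 1.* Let $\kappa_\ell$ be the supremum of $\operatorname{Cap}_+(E,D)/\operatorname{Cap}_-(E,D)$ over the compact sets $E\subset B_\ell$ of positive capacity. Then $\kappa_\ell\to\kappa$ as $\ell\to0$, by scaling if $N\ge3$ and by Lemma 3.3 if $N=2$.

We claim that for every $v\in H_0^1(B_\ell)$ there is a nonnegative $u\in H^1_{\rm loc}(\mathbb R^N)$, with $u\ge1$ a.e. on $\{v>1\}$, such that

$$
\int h_+(\nabla u)^2dx\le\kappa_\ell\int h_-(\nabla v)^2dx,\qquad\int u^qdx\le\omega_\ell\int h_-(\nabla v)^2dx,\tag{3.10}
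$$

where $\omega_\ell$ does not depend on $v$ and tends to zero with $\ell$.

If $v\in\mathcal D(B_\ell)$, set $E=\{v\ge1\}$, and let $u$ be the positive part of a weak limit of a minimizing sequence for $\operatorname{Cap}_+(E,D)$. The first inequality holds because $v$ is admissible for $\operatorname{Cap}_-(E,D)$. The second one follows from

$$
\int u^qdx\le C\operatorname{Cap}_+(E,D)^{q/2}\le C\operatorname{Cap}_+(\bar B_\ell,D)^{q/2-1}\operatorname{Cap}_+(E,D),
$$

since points have capacity zero. For a general $v$, we approximate it in $H^1_0(B_\ell)$ and a.e. by smooth functions, and take a weak and a.e. limit of a subsequence of the corresponding $u$.

*Step 2.* We now localize both in space and in the values of $z$. Fix $\varepsilon>0$ small, and set

$$
r_n=\min\{(z-z_n)^+,\|z\|_{L^\infty}\},\qquad X(x)=\frac1\varepsilon\big(x,\log\max\{z(x),\varepsilon\}\big).
$$

Then $X\in H^1(\Omega)^{N+1}$ is bounded. Take $\chi\in\mathcal D((-1,2)^{N+1})$ with $0\le\chi\le1$, $\chi=1$ on $[0,1]^{N+1}$ and $\int\chi^2\le1+\varepsilon$. For $\tau\in[0,1)^{N+1}$ and $j\in\mathbb Z^{N+1}$, put $\chi_j=\chi(X-\tau-j)$. We only consider the finitely many $j$ with $\chi_j\not\equiv0$.

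At each point, the mean of $\sum_j\chi_j^2$ with respect to $\tau$ is $\int\chi^2$. Hence we can choose $\tau$, depending on $n$, such that

$$
\sum_j\int_\Omega\chi_j^2\,h_-(\nabla r_n)^2dx\le(1+\varepsilon)\int_\Omega h_-(\nabla r_n)^2dx .
$$

Moreover $\sum_j|\nabla\chi_j|^2\le C_\varepsilon|\nabla X|^2$. We have $\int r_n^2|\nabla X|^2dx\to0$, because $r_n$ is uniformly bounded and tends to zero in measure. Consequently

$$
\limsup_{n\to\infty}\sum_j\int_\Omega h_-(\nabla(\chi_jr_n))^2dx\le(1+\varepsilon)L.\tag{3.11}
$$

Let $a_j=\exp(\varepsilon(\tau_{N+1}+j_{N+1}))$. These numbers are bounded above by a constant depending only on $\|z\|_{L^\infty}$. The function $v_j=\chi_jr_n/((1-\varepsilon)a_j)$ is supported in a ball of radius $\ell=3\sqrt N\varepsilon$. Let $u_j$ be the function given by Step 1, after a translation, and define

$$
s_n=e^\varepsilon\max_ja_ju_j .
$$

Consider a point where $z>\varepsilon$ and $z_n<\varepsilon z$, and the index $j$ for which $X\in\tau+j+[0,1)^{N+1}$. At this point $\chi_j=1$, $a_j\le z<e^\varepsilon a_j$ and $r_n>(1-\varepsilon)z$, so that $v_j>1$. Therefore

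$$
s_n\ge z\quad\text{a.e. on }\{z>\varepsilon,\ z_n<\varepsilon z\}.\tag{3.12}
$$

The energy of a maximum is at most the sum of the energies. So (3.10) and (3.11) give

$$
\limsup_{n\to\infty}\int h_+(\nabla s_n)^2dx\le\frac{e^{2\varepsilon}(1+\varepsilon)}{(1-\varepsilon)^2}\,\kappa_\ell L,\qquad\limsup_{n\to\infty}\int s_n^q\,dx\le C\omega_\ell L .
$$

*Step 3.* Let $\varepsilon=\varepsilon_n$ tend to zero so slowly that $s_n\to0$ in $L^q$ and $\limsup\int h_+(\nabla s_n)^2dx\le\kappa L$. Define

$$
\tilde z_n=(z-\varepsilon_n-s_n)^+.
$$

By (3.12), $0\le\tilde z_n\le z_n^+/\varepsilon_n$, and then $\tilde z_n\in H_0^1(\Omega_n)$ by (2.5).

The difference $z-\tilde z_n=\min\{z,\varepsilon_n+s_n\}$ tends to zero in $L^2(\Omega)$. Its gradient is $\nabla s_n$ on $\{z>\varepsilon_n+s_n\}$, and $\nabla z$ on the complement. The integral of $|\nabla z|^2$ over this complement tends to zero, because $\nabla z=0$ a.e. on $\{z=0\}$. This proves the lemma. $\square$

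The third lemma relates the parabolic limit to the two stationary energies.

**Lemma 3.5.** *Let $(A_n,\Omega_n)\in\mathcal A\times\mathcal O$ converge to $(A,F,\mu)$ as in Theorem 3.1, and let $w=w_\mu$. Let $\varphi\in\mathcal D(\Omega)$ and $\psi\in\mathcal D(0,T)$ be nonnegative, with $\int_0^T\psi^2dt=1$. Set*

$$
z=w\varphi,\qquad\Lambda(\psi)=\int_0^T\!\!\int_\Omega F\psi^2z^2\,d\mu\,dt .
$$

(a) *Every sequence $z_n\in H_0^1(\Omega_n)$ with $z_n\rightharpoonup z$ in $H_0^1(\Omega)$ satisfies*

$$
\Lambda(\psi)\le\liminf_{n\to\infty}\int_\Omega h_+(\nabla(z_n-z))^2dx .
$$

(b) *There is such a sequence with*

$$
\limsup_{n\to\infty}\int_\Omega h_-(\nabla(z_n-z))^2dx\le\Lambda(\psi).
$$

**Proof.** Set

$$
y=\psi z,\qquad f_0=\partial_ty-\operatorname{div}A\nabla y,\qquad f_1=F\psi\varphi\,\nu .
$$

Then $y$ is the state of $(A,\Omega)$ for $f_0$. By (3.8), it is also the state of $(A,F,\mu)$ for $f_0+f_1$, and $\int_0^T\langle f_1,y\rangle dt=\Lambda(\psi)$.

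Let $\bar y_n$ be the state of $(A_n,\Omega)$ for $f_0$, and $y_n$ the state of $(A_n,\Omega_n)$ for $f_0+f_1$. Both converge to $y$, weakly in $L^2(0,T;H_0^1(\Omega))$ and strongly in $L^2(Q_T)$. Their difference $r_n=y_n-\bar y_n$ satisfies

$$
\frac d{dt}\int_\Omega r_nv\,dx+\int_\Omega A_n\nabla r_n\cdot\nabla v\,dx=\langle f_1,v\rangle,\qquad\forall v\in H_0^1(\Omega_n).\tag{3.13}
$$

*Step 1.* Put $e_n=A_n\nabla\bar y_n\cdot\nabla\bar y_n$ and $e=A\nabla y\cdot\nabla y$. Approximating $f_0$ by bounded functions, and using (H3) and the energy estimate, we see that $e_n$ is equi-integrable on compact subsets of $Q_T$. By (H2), it converges to $e$ in the sense of distributions. Also, since $y(\cdot,T)=0$,

$$
\int_{Q_T}e_n\le\int_0^T\langle f_0,\bar y_n\rangle dt\longrightarrow\int_0^T\langle f_0,y\rangle dt=\int_{Q_T}e .
$$

Thus no mass escapes to the boundary, and $e_n\rightharpoonup e$ in $L^1(Q_T)$. In particular, $|\nabla\bar y_n|^2$ is equi-integrable in $Q_T$. Since $\nabla y=0$ a.e. on $\{w=0\}\times(0,T)$, we also get that $\nabla\bar y_n\to0$ in $L^2$ of this set.

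*Step 2.* Let $w_n\in H_0^1(\Omega_n)$ solve $-\Delta w_n=1$ in $\Omega_n$, so that $w_n\rightharpoonup w$. We take $w_nT_\delta(r_n)$ as test function in (3.13), which is justified by Steklov averages in time. The time derivative contributes

$$
\int_\Omega w_n(x)\int_0^{r_n(x,T)}T_\delta(s)\,ds\,dx\ge0 .
$$

The test function tends weakly to zero in $L^2(0,T;H_0^1(\Omega))$, and the term containing $T_\delta(r_n)\nabla w_n$ is bounded by $C\delta$. Hence

$$
\limsup_{n\to\infty}\int_{Q_T}w_n|\nabla T_\delta(r_n)|^2\le C\delta,\qquad\forall\delta>0 .
$$

As $r_n\to0$ and $w_n\to w$ in measure, it follows that $\nabla r_n\to0$ in measure on $\{w>0\}\times(0,T)$. Since $\nabla r_n$ is bounded in $L^2$, Step 1 then yields

$$
\int_{Q_T}\big(|\nabla\bar y_n|+|\nabla y|\big)\,|\nabla r_n|\longrightarrow0.\tag{3.14}
$$

The energy inequality for $y_n$ reads

$$
\int_{Q_T}A_n\nabla y_n\cdot\nabla y_n\le\int_0^T\langle f_0+f_1,y_n\rangle dt\longrightarrow\int_{Q_T}e+\Lambda(\psi).
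$$

Writing $y_n=\bar y_n+r_n$ and using (3.14), we deduce

$$
\limsup_{n\to\infty}\int_{Q_T}A_n\nabla r_n\cdot\nabla r_n\le\Lambda(\psi).\tag{3.15}
$$

*Step 3.* To prove (a), take $\psi z_n$ as test function in (3.13). Since $z_n$ does not depend on time, the first term tends to zero. With (3.14), we obtain

$$
\Lambda(\psi)=\lim_{n\to\infty}\int_{Q_T}\psi\,A_n\nabla r_n\cdot\nabla(z_n-z).
$$

The Cauchy–Schwarz inequality for the symmetric matrices $A_n$, together with (3.15) and (2.7), gives (a).

*Step 4.* To prove (b), choose positive numbers $\delta_n\to0$ such that the measure of $Z_n=\{y-y_n>\delta_n\}$ tends to zero. Set

$$
v_n=(y-\delta_n)^+-(y-y_n-\delta_n)^+ .
$$

Then $|v_n|\le|y_n|$, so $v_n(\cdot,t)\in H_0^1(\Omega_n)$ for a.e. $t$. Moreover $v_n\to y$ in $L^2(Q_T)$, and

$$
\nabla(v_n-y)=\mathbf 1_{Z_n}\nabla r_n+\mathbf 1_{Z_n}\nabla(\bar y_n-y)-\nabla T_{\delta_n}(y).
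$$

The last two terms tend to zero in $L^2$, the first of them by Step 1. Take $k_n\to\infty$ with $k_n\|v_n-y\|_{L^2(Q_T)}^2\to0$, and define

$$
d_n(t)=\int_\Omega\Big(h_-(\nabla(v_n-y))^2+k_n|v_n-y|^2\Big)dx .
$$

By (2.7) and (3.15), $\limsup\int_0^Td_n\,dt\le\Lambda(\psi)$. Since $\psi^2dt$ is a probability measure, there is a time $t_n$ such that $\psi(t_n)>0$, $v_n(\cdot,t_n)\in H_0^1(\Omega_n)$ and

$$
d_n(t_n)\le\psi(t_n)^2\int_0^Td_n\,dt .
$$

The sequence $z_n=v_n(\cdot,t_n)/\psi(t_n)$ satisfies (b). $\square$

**Proof of Theorem 3.2(i).** Extract a subsequence as in Theorem 3.1, with limit $(A,F,\mu)$. Clearly $A\in\bar{\mathcal A}$.

Let $\varphi$, $\psi_1$, $\psi_2$ be as in Lemma 3.5. We apply successively Lemma 3.5(b) with $\psi_2$, Lemma 3.4, and Lemma 3.5(a) with $\psi_1$. The result is $\Lambda(\psi_1)\le\kappa\Lambda(\psi_2)$, that is,

$$
\int_0^T\!\!\int_0^T\!\!\int_\Omega\big(\kappa F(x,s)-F(x,t)\big)\,\varphi(x)^2\psi_1(t)^2\psi_2(s)^2\,w^2d\mu\,dt\,ds\ge0 .
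$$

The measure $w^2\mu$ is finite, and the three nonnegative test functions are arbitrary. Hence

$$
F(x,t)\le\kappa F(x,s)\qquad\text{for }(w^2\mu)\otimes dt\otimes ds\text{-a.e. }(x,t,s).\tag{3.16}
$$

Let $F_0(x)=\operatorname{ess\,inf}_sF(x,s)$, a Borel function with values in $[\alpha,\beta]$. Set

$$
\tilde\mu=F_0\mu,\qquad\tilde F=\min\{\kappa,\max\{1,F/F_0\}\}.
$$

Then $(\tilde F,\tilde\mu)\in\mathcal F_1^\kappa(Q_T)$ and $V_{\tilde\mu}=V_\mu$. By (3.16), $\tilde F\,d\tilde\mu\,dt=F\,d\mu\,dt$ on $\{w>0\}\times(0,T)$. The elements of $V_\mu$ vanish q.e. on $\{w=0\}$, and so both pairs define the same problem (2.6). $\square$

We turn to part (ii), and begin with one hole and its coatings. Let $E\subset B_1$ be compact, and let $S:B_1\to\operatorname{co}K$ be measurable. The *potential* of $E$ for $S$ is the minimizer $p\in H_0^1(B_1)$ of $\operatorname{Cap}_S(E,B_1)$. It satisfies $0\le p\le1$, $p=1$ q.e. on $E$, and $\operatorname{div}S\nabla p=0$ in $B_1\setminus E$.

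**Lemma 3.6.** *Let $\kappa'=1$ or $1<\kappa'<\kappa$. There are compact sets $E_c$, which shrink to the origin as $c\to0^+$, with the following property. For every $\lambda\in[1,\kappa']$ there are measurable maps $S_c:B_1\to\operatorname{co}K$ for which the potentials $p_c$ of $E_c$ satisfy*

$$
\int_{B_1}S_c\nabla p_c\cdot\nabla p_c\,dx=\lambda c+o(c),\qquad\int_{B_1\setminus B_{1/2}}|\nabla p_c|^2dx=o(c).\tag{3.17}
$$

**Proof.** For a fixed $E$, the values of $\operatorname{Cap}_S(E,B_1)$ form an interval, because this quantity is continuous along segments of matrices.

The infimum of this interval is the infimum of $\int m(\nabla u)\,dx$ over the admissible $u$. By the relaxation theorem for scalar integrals [9, Chapter X], we can replace $m$ by its convex envelope. So, by Remark 2.4, the infimum is $\operatorname{Cap}_-(E,B_1)$.

The integral $\int S\nabla u\cdot\nabla u\,dx$ is convex and continuous in $u$. It is affine and weak-$*$ continuous in $S$, which varies in a weak-$*$ compact convex set. By the minimax theorem [15] and (2.7), the supremum of the interval is $\operatorname{Cap}_+(E,B_1)$.

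If $N\ge3$, choose $E$ with $\operatorname{Cap}_+(E,\mathbb R^N)\ge\kappa'\operatorname{Cap}_-(E,\mathbb R^N)>0$. Take $E_c=sE$, where $s^{N-2}\operatorname{Cap}_-(E,\mathbb R^N)=c$. If $N=2$, let $E_c$ be the closed disc of radius $\exp(-2|W_-|/c)$. By scaling in the first case and by Lemma 3.3 in the second,

$$
\lim_{c\to0}\frac{\operatorname{Cap}_-(E_c,B_1)}c=1,\qquad\lim_{c\to0}\frac{\operatorname{Cap}_+(E_c,B_1)}c\ge\kappa' .
$$

Hence we can choose $S_c$ satisfying the first equality in (3.17).

For $0<\delta<1$, the test function $T_\delta(p_c)-\delta p_c$ gives $\int|\nabla T_\delta(p_c)|^2dx\le C\delta c$. Therefore

$$
\int p_c^2\,dx\le\int T_\delta(p_c)^2dx+\delta^{2-q}\int p_c^q\,dx\le C\delta c+C\delta^{2-q}c^{q/2},
$$

and so $\int p_c^2\,dx=o(c)$. Now take the test function $\eta^2p_c$, with $\eta$ smooth, $\eta=0$ in $B_{1/4}$ and $\eta=1$ outside $B_{1/2}$. It bounds the second integral in (3.17) by $C\int p_c^2\,dx$. $\square$

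**Proposition 3.7.** *Let $A\in M_\alpha^\beta(Q_T)$ and $(F,\mu)\in\mathcal F_1^\kappa(Q_T)$. There exist $\Omega_n\in\mathcal O$, finite unions of balls $U_n\subset\Omega$ with $|U_n|\to0$, and matrices $A_n$, such that $(A_n,\Omega_n)\to(A,F,\mu)$ and*

$$
A_n\in K\ \text{ in }U_n\times(0,T),\qquad A_n=A\ \text{ in }(\Omega\setminus U_n)\times(0,T).
$$

**Proof.** We fix $A$. By a diagonal argument, the set of triples $(A,F,\mu)$ for which the conclusion holds is closed.

*Step 1.* Assume that $\mu=g\,dx$, where $g$ is a positive constant on each of finitely many disjoint dyadic cubes compactly contained in $\Omega$, and vanishes elsewhere. Assume also that there are times $0=t_0<\dots<t_M=T$ such that $F$ is constant on the product of each cube with each $(t_{j-1},t_j)$. We suppose that these constants lie in $[1,\kappa']$, with $\kappa'$ as in Lemma 3.6.

For $n$ large, divide the cubes into cubes $Y_i$ of side $\varepsilon=2^{-n}$ and center $x_i$. Let $g_i$ and $F_{ij}$ be the values of $g$ and $F$ on $Y_i\times(t_{j-1},t_j)$. Set

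$$
R=\varepsilon^{1+1/N},\qquad c_i=g_i\varepsilon^NR^{2-N}=g_i\varepsilon^{1+2/N},\qquad B^i=x_i+B_R\subset Y_i,
$$

$$
U_n=\bigcup_iB^i,\qquad\Omega_n=\Omega\setminus\bigcup_i(x_i+RE_{c_i}).
$$

Then $|U_n|\le C\varepsilon$. In $B^i\times(t_{j-1},t_j)$ define $A_n(x,t)=S_{c_i}((x-x_i)/R)$, where $S_{c_i}$ is given by Lemma 3.6 for $\lambda=F_{ij}$. Elsewhere set $A_n=A$.

Let $p_n^j$ be the corresponding rescaled potential in each $B^i$, and zero outside $U_n$. By (3.17), uniformly in $i$ and for $t\in(t_{j-1},t_j)$,

$$
b_{ij}:=\int_{B^i}A_n\nabla p_n^j\cdot\nabla p_n^j\,dx=(F_{ij}g_i+o(1))\,\varepsilon^N,\qquad\int_{B^i\setminus(x_i+B_{R/2})}|\nabla p_n^j|^2dx=o(\varepsilon^N).
$$

In particular, $p_n^j\rightharpoonup0$ in $H_0^1(\Omega)$.

Let $v\in H_0^1(\Omega_n)$, and let $v_i$ be its mean on $B^i$. Take $\eta_i\in\mathcal D(B^i)$ with $0\le\eta_i\le1$, $\eta_i=1$ on $x_i+B_{R/2}$ and $|\nabla\eta_i|\le C/R$. Both $\eta_iv$ and $\eta_i-p_n^j$ are test functions for the equation of the potential in $B^i$. Hence

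$$
\int_{B^i}A_n\nabla p_n^j\cdot\nabla v\,dx=-b_{ij}v_i+\int_{B^i}A_n\nabla p_n^j\cdot\nabla\big((1-\eta_i)(v-v_i)\big)dx .
$$

By Poincaré's inequality in $B^i$, the last integral is $o(\varepsilon^{N/2})\|\nabla v\|_{L^2(Y_i)}$. By Poincaré's inequality in $Y_i$,

$$
\Big|\varepsilon^Nv_i-\int_{Y_i}v\,dx\Big|\le C\varepsilon^{N+1}R^{-N/2}\|\nabla v\|_{L^2(Y_i)}=C\varepsilon^{(N+1)/2}\|\nabla v\|_{L^2(Y_i)} .
$$

There are at most $C\varepsilon^{-N}$ cubes. Summing over them we get, for $t\in(t_{j-1},t_j)$,

$$
\Big|\int_\Omega A_n\nabla p_n^j\cdot\nabla v\,dx+\int_\Omega Fgv\,dx\Big|\le o(1)\|\nabla v\|_{L^2(\Omega)},\qquad\forall v\in H_0^1(\Omega_n).\tag{3.18}
$$

The states $y_n$ of $(A_n,\Omega_n)$ are bounded in $L^2(0,T;H_0^1(\Omega))$ and in $C^0([0,T];L^2(\Omega))$. Let $y$ be the weak limit of a subsequence. Take $\varphi\in\mathcal D(\Omega)$ and $\psi\in C^1([0,T])$ with $\psi(T)=0$. We use $\psi\varphi(1-p_n^j)$ as test function in $(t_{j-1},t_j)$, and add over $j$.

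The terms at the intermediate times are $\psi(t_j)\int y_n(x,t_j)\,\varphi\,(p_n^{j+1}-p_n^j)\,dx$, and they tend to zero. Since $A_n$ is symmetric in $U_n\times(0,T)$,

$$
A_n\nabla y_n\cdot\nabla\big(\varphi(1-p_n^j)\big)=(1-p_n^j)A_n\nabla y_n\cdot\nabla\varphi-A_n\nabla p_n^j\cdot\nabla(\varphi y_n)+y_nA_n\nabla p_n^j\cdot\nabla\varphi .
$$

The first term converges weakly to $A\nabla y\cdot\nabla\varphi$, because $|U_n|\to0$. The second one is handled by (3.18). The third one tends to zero in $L^1$, because it is supported in $U_n\times(0,T)$ and $y_n$ is bounded in $L^2(0,T;L^q(\Omega))$. We obtain

$$
\int_{Q_T}\big(-y\varphi\psi'+\psi A\nabla y\cdot\nabla\varphi+Fg\,y\varphi\psi\big)\,dx\,dt=\int_0^T\psi\langle f,\varphi\rangle\,dt .
$$

So $y$ is the state of $(A,F,g\,dx)$. As $A_n\to A$ in measure, this proves that $(A_n,\Omega_n)\to(A,F,g\,dx)$.

It remains to replace $\operatorname{co}K$ by $K$. For fixed $n$, the restriction of $A_n$ to $U_n\times(0,T)$ is an a.e. limit of $\operatorname{co}K$-valued matrices which are piecewise constant on cylinders. Each constant in $\operatorname{co}K$ is the H-limit of $K$-valued matrices depending only on time. Locality and a diagonal argument complete this step.

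*Step 2.* Let $\mu=g\,dx$ with $0\le g\in L^\infty(\Omega)$. Then $Fg$ is the a.e. limit of a uniformly bounded sequence of products $F_kg_k$ as in Step 1, with $\kappa'$ depending on $k$. The states converge by the energy estimate, and so the conclusion holds in this case too.

*Step 3.* Let $(F,\mu)$ be arbitrary. Consider $w=w_\mu$ and $\nu=1+\Delta w\ge0$ in $\mathbb R^N$, and extend $F$ by $1$. With even nonnegative mollifiers $\rho_k$ in the space variable, define

$$
w_k=\rho_k*w+\frac1k,\qquad g_k=\frac{\rho_k*\nu}{w_k},\qquad F_k(\cdot,t)=\frac{\rho_k*(F(\cdot,t)\nu)}{\rho_k*\nu},
$$

with $F_k=1$ where $\rho_k*\nu=0$. Then $g_k$ is bounded and $1\le F_k\le\kappa$. By Step 2, it is enough to prove that $(A,F_k,g_k\,dx)\to(A,F,\mu)$.

We have $-\Delta w_k+g_kw_k=1$. By the maximum principle,

$$
0\le w_k-w_{g_kdx}\le\zeta_k,
$$

where $\zeta_k$ is harmonic in $\Omega$ and $\zeta_k-w_k\in H_0^1(\Omega)$. Since $w_k\to w$ in $H^1(\Omega)$ and $w\in H_0^1(\Omega)$, we have $\zeta_k\to0$ in $H^1(\Omega)$. Hence $w_{g_kdx}\rightharpoonup w$ in $H_0^1(\Omega)$.

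By Theorem 3.1, every weak limit $y$ of a subsequence of the states $y_k$ therefore satisfies the first line of (2.6). Use $\psi\varphi w_k$ as test function, with $\psi\in\mathcal D(0,T)$ and $\varphi\in\mathcal D(\Omega)$. The term of order zero is

$$
\int_0^T\!\!\int_\Omega F\psi\,\rho_k*(\varphi y_k)\,d\nu\,dt\longrightarrow\int_0^T\!\!\int_\Omega F\psi\varphi y\,d\nu\,dt=\int_0^T\!\!\int_\Omega F\psi\,y\,w\varphi\,d\mu\,dt .
$$

Here we have used that $\rho_k*(\varphi y_k)\rightharpoonup\varphi y$ in $L^2(0,T;H_0^1(\Omega))$, and (3.8). The other terms pass to the limit because $\varphi w_k\to\varphi w$ strongly in $H_0^1(\Omega)$. Since the functions $w\varphi$ are dense in $V_\mu$, $y$ solves (2.6). $\square$

**Proof of Theorem 3.2(ii).** Take $A_n$, $\Omega_n$, $U_n$ from Proposition 3.7. Let $A_n^k\in\mathcal A$ be equal to $A_n$ in $U_n\times(0,T)$, and to $A^k$ elsewhere. By locality, $(A_n^k,\Omega_n)\to(A_n,\Omega_n)$ as $k\to\infty$. A diagonal sequence $(A_n^{k_n},\Omega_n)$, with $k_n$ increasing, has the required properties. $\square$

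**Remark 3.8.** Condition (3.16) cannot be avoided by writing the limit problem with another pair. Assume that $(A,F,\mu)$ and $(A,F',\mu')$ have the same states. We saw in Lemma 3.5 that $\psi\varphi w_\mu$ is a state of the first triple. Hence $\varphi w_\mu\in V_{\mu'}$. By symmetry, the sets $\{w_\mu>0\}$ and $\{w_{\mu'}>0\}$ coincide up to capacity zero. Testing both equations with $\varphi w_\mu$ then gives $F\,d\mu\,dt=F'\,d\mu'\,dt$ on $\{w_\mu>0\}\times(0,T)$.

We end this section by computing $\kappa(K)$ in some cases.

**Proposition 3.9.**

(a) *If $K$ is invariant under rotations, then $\kappa=b/a$, where $a$ and $b$ are the smallest and the largest eigenvalues of its elements.*

(b) *Assume that $S_1,S_2\in K$ satisfy $S_1\le S\le S_2$ for all $S\in K$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $S_1^{-1}S_2$. Then $\kappa=\sqrt{\lambda_1\lambda_2}$.*

(c) *If $N=2$ and $K=\{\operatorname{diag}(a,b),\operatorname{diag}(b,a)\}$ with $0<a<b$, then*

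$$
\kappa=1+\frac{b-a}{2\sqrt{ab}\,\arctan\sqrt{a/b}} .
$$

**Proof.** In case (a), $h_-(\xi)=\sqrt a\,|\xi|$ and $h_+(\xi)=\sqrt b\,|\xi|$.

In case (b), $W_-=W_{S_1}$ and $W_+=W_{S_2}$, which gives the result for $N=2$. For $N\ge3$, a linear change of variables reduces the problem to $S_1=I$ and $S_2=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. We have $S_2\le S':=\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$. The fundamental solution for $S'$ satisfies

$$
c_N(\det S')^{-1/2}\big(S'^{-1}x\cdot x\big)^{(2-N)/2}\ge(\lambda_1\lambda_2)^{-1/2}\,c_N|x|^{2-N}.
$$

The inverse of the capacity is the least energy of a probability measure on the set [11]. Thus $\operatorname{Cap}_{S_2}\le\operatorname{Cap}_{S'}\le\sqrt{\lambda_1\lambda_2}\operatorname{Cap}_I$.

Conversely, let $E$ be the ellipsoid with semiaxes $r_i$ along the coordinate axes. The classical formula for its capacity gives, after a change of variables,

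$$
\frac1{\operatorname{Cap}_{S_2}(E,\mathbb R^N)}=c_N'\int_0^\infty\prod_{i=1}^N(r_i^2+\lambda_is)^{-1/2}ds .
$$

Take $r_1=r_2=r\to0$ and $r_i=1$ for $i\ge3$. The integral is then equivalent to $2(\lambda_1\lambda_2)^{-1/2}\log(1/r)$. Comparing with the same formula for $I$ proves (b).

In case (c), $W_-$ is the union of four elliptic sectors, each of area $\sqrt{ab}\arctan\sqrt{a/b}$. The set $W_+$ is the union of four sectors of this same area and four congruent triangles. One of these triangles has vertices $0$, $(b,a)/\sqrt{a+b}$ and $(a,b)/\sqrt{a+b}$, so its area is $(b-a)/2$. $\square$

**Remark 3.10.** Proposition 3.7 with $K=\{aI,bI\}$ shows that every element of $M_a^b(Q_T)\times\mathcal F_a^b(Q_T)$ is a limit of problems (1.1) with $A_n\in M_a^b(Q_T)$. So the class in Theorem 3.1 is optimal when only the ellipticity constants are prescribed.

For given materials, its bounds on $F$ can be much too wide. If $K=\{I,\operatorname{diag}(\lambda,1,\dots,1)\}$ with $\lambda>1$, they allow $F$ to vary in time by a factor $\lambda$, whereas the exact factor is $\sqrt\lambda$.

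## 4. Relaxation of optimal design problems

Fix $f\in L^2(0,T;H^{-1}(\Omega))$. We consider the problem posed in [4], with the admissible sets $\mathcal A$ and $\mathcal O$ of Section 2:

$$
\inf\big\{J(y):\ y\text{ is the state of }(A,\tilde\Omega),\ \ A\in\mathcal A,\ \tilde\Omega\in\mathcal O\big\}.\tag{4.19}
$$

Here $J$ is a real functional on $L^2(0,T;H_0^1(\Omega))\cap C^0([0,T];L^2(\Omega))$. We make the continuity assumption of [4, Proposition 4.3]:

**(J)** $J(y_n)\to J(y)$ whenever $y_n$ is bounded in $L^\infty(0,T;L^2(\Omega))$ and converges to $y$ weakly in $L^2(0,T;H_0^1(\Omega))$, strongly in $L^2(Q_T)$, and strongly in $L^2(\Omega)$ at each time.

This covers the squared distance to a target in $L^2(Q_T)$, or in $L^2(\Omega)$ at the final time.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2 and (J), the problem*

$$
\min\big\{J(y):\ y\text{ solves (2.6)},\ \ A\in\bar{\mathcal A},\ \mu\in\mathcal M_0^2(\Omega),\ 1\le F\le\kappa(K)\big\}\tag{4.20}
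$$

*has a solution, and its value is the infimum (4.19). Its solutions are exactly the limits of the convergent minimizing sequences of (4.19).*

**Proof.** By Theorem 3.1 and (J), the cost is continuous for the convergence of triples. By Theorem 3.2, the admissible set of (4.20) is compact, and $\mathcal A\times\mathcal O$ is dense in it. $\square$

For two isotropic materials we can eliminate $\bar{\mathcal A}$, and also limit the amount of one of the materials. Let $0<a<b$. For $\theta\in[0,1]$ and $e\in\mathbb R^N$ with $|e|\le1$, set

$$
a_\theta^+=(1-\theta)a+\theta b,\qquad a_\theta^-=\Big(\frac{1-\theta}a+\frac\theta b\Big)^{-1},\qquad A_{\theta,e}=a_\theta^+I-(a_\theta^+-a_\theta^-)\,e\otimes e .
$$

**Theorem 4.2.** *Let $N\ge2$ and $V>0$, and fix $f$. Consider the designs*

$$
\big((a+(b-a)\mathbf 1_Z)I,\ \tilde\Omega\big),\qquad Z\subset Q_T\text{ measurable},\quad|Z|\le V,\quad\tilde\Omega\in\mathcal O.\tag{4.21}
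$$

*The weak limits of their states in $L^2(0,T;H^1_0(\Omega))$ are exactly the states of the triples $(A_{\theta,e},F,\mu)$, where $\theta$ and $e$ are measurable in $Q_T$ and*

$$
0\le\theta\le1,\qquad\int_{Q_T}\theta\,dx\,dt\le V,\qquad|e|\le1,\qquad(F,\mu)\in\mathcal F_a^b(Q_T).\tag{4.22}
$$

*If (J) holds, the minimum of $J$ over (4.22) is attained, and it equals the infimum over (4.21).*

**Proof.** Here $\kappa=b/a$, so $\mathcal F_1^\kappa(Q_T)$ and $\mathcal F_a^b(Q_T)$ give the same products $F\mu$.

Take a sequence of designs (4.21), with sets $Z_n$. For a subsequence, it converges to a triple $(A,F,\mu)$ with $(F,\mu)\in\mathcal F_a^b(Q_T)$, and $\mathbf 1_{Z_n}$ converges weakly-$*$ to a function $\theta$ as in (4.22).

We adapt the stationary argument of Murat and Tartar [13]. Let $\xi\in\mathbb R^N$, and let $u\in\mathcal D(Q_T)$ be equal to $\xi\cdot x$ on a given cylinder compactly contained in $Q_T$. Let $u_n$ be the state of $(A_n,\Omega)$ for the right-hand side $\partial_tu-\operatorname{div}A\nabla u$. Writing $\sigma=A\xi$, we have in this cylinder

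$$
\mathbf 1_{Z_n}\nabla u_n\rightharpoonup\frac{\sigma-a\xi}{b-a},\qquad(1-\mathbf 1_{Z_n})\nabla u_n\rightharpoonup\frac{b\xi-\sigma}{b-a}.
$$

In particular, $\sigma=a_\theta^+\xi$ a.e. where $\theta\in\{0,1\}$. Elsewhere, (H2) and the convexity of $(P,\theta)\mapsto|P|^2/\theta$ give

$$
\frac{b\,|\sigma-a\xi|^2}{\theta(b-a)^2}+\frac{a\,|b\xi-\sigma|^2}{(1-\theta)(b-a)^2}\le\sigma\cdot\xi .
$$

As a condition on $\sigma$, this defines a ball centered on the line $\mathbb R\xi$. Equality holds for $\sigma=a_\theta^\pm\xi$, so these two points are the ends of a diameter. By density, the conclusion holds a.e. in $Q_T$ simultaneously for all $\xi$.

Let $y$ be the limit state. Where $0<\theta<1$, it follows that

$$
d=\frac{a_\theta^+\nabla y-A\nabla y}{a_\theta^+-a_\theta^-}\qquad\text{satisfies}\qquad|d|^2\le d\cdot\nabla y .
$$

Set $e=d/\sqrt{d\cdot\nabla y}$ where $d$ is defined and nonzero, and $e=0$ elsewhere. Then $|e|\le1$ and $A_{\theta,e}\nabla y=A\nabla y$. Thus $y$ is the state of $(A_{\theta,e},F,\mu)$.

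Conversely, we check that $A_{\theta,e}$ is an H-limit of mixtures with $\mathbf 1_{Z_k}\rightharpoonup\theta$ weakly-$*$. Assume first that $\theta$ and $e$ are constant. For $|e|=1$, the matrix is that of a stationary laminate of normal $e$ (see [13]). For $e=0$, it is obtained by alternating the two materials in time. For $0<|e|<1$, it is a convex combination of these two, and it is obtained by alternating them in time. Locality, a.e. approximation and a diagonal argument extend this to measurable $\theta$ and $e$.

By Theorem 3.2(ii), $(A_{\theta,e},F,\mu)$ is then a limit of two-phase designs with $|Z_n|\to\int_{Q_T}\theta$. If $\int_{Q_T}\theta<V$, they satisfy (4.21) for large $n$. If equality holds, we first replace $\theta$ by $(1-1/k)\theta$, and then use a diagonal argument.

The last assertion follows from Theorem 3.1 and (J). $\square$

**Remark 4.3.** For a general $K$, Theorem 4.1 leaves the computation of $\bar{\mathcal A}$, a problem which no longer involves the domains and which we do not solve here. The symmetry of the materials is used in Lemmas 3.5 and 3.6, and we do not claim Theorem 3.2 without it. Finally, functionals such as $\int_{Q_T}|\nabla(y-y_d)|^2$ do not satisfy (J) (see [4, Remark 4.4]), and they are not covered by Theorems 4.1 and 4.2.

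## References

[1] L. Boccardo, F. Murat, Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, Nonlinear Anal. 19 (1992) 581–597. (The truncation in Step 2 of Lemma 3.5 follows this work.)

[2] G. Buttazzo, G. Dal Maso, Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions, Appl. Math. Optim. 23 (1991) 17–49.

[3] C. Calvo-Jurado, J. Casado-Díaz, Homogenization of Dirichlet parabolic systems with variable monotone operators in general perforated domains, Proc. Roy. Soc. Edinburgh Sect. A 133 (2003) 1231–1248.

[4] C. Calvo-Jurado, J. Casado-Díaz, Homogenization of Dirichlet parabolic problems for coefficients and open sets simultaneously variable and applications to optimal design, J. Comput. Appl. Math. 192 (2006) 20–29.

[5] D. Cioranescu, F. Murat, Un terme étrange venu d'ailleurs, in: Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar, vols. II and III, Pitman, London, 1982.

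[6] G. Dal Maso, A. Garroni, New results on the asymptotic behaviour of Dirichlet problems in perforated domains, Math. Models Methods Appl. Sci. 4 (1994) 373–407.

[7] G. Dal Maso, U. Mosco, Wiener's criterion and Γ-convergence, Appl. Math. Optim. 15 (1987) 15–63.

[8] G. Dal Maso, F. Murat, Asymptotic behaviour and correctors for linear Dirichlet problems with simultaneously varying operators and domains, Ann. Inst. H. Poincaré Anal. Non Linéaire 21 (2004) 445–486.

[9] I. Ekeland, R. Temam, Convex Analysis and Variational Problems, North-Holland, Amsterdam, 1976.

[10] M. Giaquinta, M. Struwe, On the partial regularity of weak solutions of nonlinear parabolic systems, Math. Z. 179 (1982) 437–451.

[11] N.S. Landkof, Foundations of Modern Potential Theory, Springer, Berlin, 1972.

[12] A. Münch, P. Pedregal, F. Periago, Relaxation of an optimal design problem for the heat equation, J. Math. Pures Appl. 89 (2008) 225–247.

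[13] F. Murat, L. Tartar, Calculus of variations and homogenization, in: A. Cherkaev, R. Kohn (Eds.), Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 139–173.

[14] K. Nyström, A counterexample to the global $L^2$ Dirichlet estimate for parabolic equations with symmetric coefficients, arXiv:2612.14813, 2026.

[15] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[16] S. Spagnolo, Convergence of parabolic equations, Boll. Un. Mat. Ital. B (5) 14 (1977) 547–568.

[17] V.V. Zhikov, S.M. Kozlov, O.A. Oleinik, G-convergence of parabolic operators, Russian Math. Surveys 36 (1981) 9–60.
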